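# Minimax Accuracy of Randomized Stochastic Approximation under Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function of $r$ variables is minimized from $n$ noisy measurements. Its gradient is $A$-Lipschitz and satisfies the restricted secant inequality with constant $\mu$, and its minimum point lies in a known ball. The disturbances have second moments at most $\sigma^2$ and are independent of the current randomization, but are otherwise arbitrary. For $r\ge4$, $\kappa=A/\mu\ge2$, and all sufficiently large $n$, the minimax mean-square error of estimating the minimum point is shown to equal
$$\frac{\sigma}{\mu}\sqrt{\frac{r^3\ln(1+\kappa/r)}{n}}$$
up to absolute constant factors. Simultaneous perturbation attains this order for $\kappa\le r$, and a new algorithm attains it for $\kappa\ge r$.

## 1. INTRODUCTION

Measurement errors that are biased, dependent, or chosen by an opponent cannot be removed by averaging. They can be overcome by choosing the measurement points at random. Granichin [1, Theorem 1] proved the consistency of such procedures, including the simultaneous perturbation method [2], under almost arbitrary disturbances. His conditions on the minimized function are a Lipschitz gradient and an inequality requiring growth along rays from the minimum point. This inequality does not imply convexity. We ask what accuracy can be achieved under these conditions.

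The optimal order in the number of measurements is $n^{-1/2}$ [3, 4]. For strongly convex functions with a fixed condition number $\kappa$, the order in $n$ and the dimension $r$ is $r/\sqrt n$ [5, 6]. An upper bound proportional to $r\sqrt{\kappa/n}$, up to logarithms, follows for convex functions from [7].

Lower bounds that grow with $\kappa$ are recent. Rajaraman and Han [8] constructed convex functions whose minimum is hidden in an unknown narrow tube. Using this construction, Obozov, Dvinskikh, and Gasnikov [9, Theorem 2] studied the number of measurements needed to minimize a smooth strongly convex function to within $\varepsilon$ in value. In large dimension it has order $r^2\kappa/\varepsilon^2$ for $\kappa\lesssim\sqrt r$. For larger $\kappa$, their lower bound stays at $r^{5/2}/\varepsilon^2$ and does not meet their upper bound. For the wider class of [1], we know of no lower bound that keeps growing beyond $\kappa=\sqrt r$, and no matching bounds in that range.

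In this paper we find the exact order for the class of [1], for all $\kappa\ge2$ and $r\ge4$. At high accuracy, the required number of measurements grows linearly in $\kappa$ up to $\kappa=r$ and logarithmically afterwards. There is no logarithmic gap between the upper and lower bounds.

The lower bound builds on the hidden linear map and the posterior Fisher information method of [8]. We give the tube a logarithmic profile and control all unknown parameters by a single determinant. The upper bound belongs to the family of exponential weighting methods with kernels, introduced for convex losses in [10]; a related reweighting of Gaussian perturbations appears in [11]. Those methods assume convexity and lose logarithmic factors. Our main new tool is a test perturbation that avoids both restrictions.

## 2. FORMULATION OF THE PROBLEM AND ASSUMPTIONS

At instants $n=1,2,\dots$ the experimenter chooses $x_n\in\mathbb R^r$ and observes
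$$y_n=F(w_n,x_n)+v_n,$$
where the $w_n$ have a common unknown distribution $\mathrm P_w$. The aim is to estimate the minimum point $\theta^*$ of the differentiable function $f(x)=\int F(w,x)\,\mathrm P_w(dw)$. It is known that $\theta^*\in\Theta=\{\|x\|\le D_0\}$.

An algorithm uses independent random seeds $\omega_1,\omega_2,\dots$. The point $x_n$ is a measurable function of $y_1,\dots,y_{n-1}$ and $\omega_1,\dots,\omega_n$. The estimate $\widehat\theta$ after $n$ measurements may also depend on $y_n$.

**SA.1.** $\langle\nabla f(x),x-\theta^*\rangle\ge\mu\|x-\theta^*\|^2$ for all $x$ (the restricted secant inequality).

**SA.2.** $\|\nabla f(x)-\nabla f(\theta)\|\le A\|x-\theta\|$ for all $x,\theta$.

**SA.3.** The seed $\omega_n$ is independent of the collection $(v_1,\dots,v_n;\ w_1,\dots,w_{n-1};\ \omega_1,\dots,\omega_{n-1})$, and $w_n$ is independent of this collection taken together with $\omega_n$. Moreover, $\mathrm Ev_n^2\le\sigma^2$, and $\operatorname{Var}F(w,x)\le\sigma^2$ for $\|x\|\le4D_0$.

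Thus $v_n$ need not be centered and may depend on the entire past. The positive numbers $\mu,A,\sigma,D_0$ are known. Put
$$\kappa=A/\mu,\qquad \Psi=r^3\ln(1+\kappa/r),\qquad \mathcal R_n=\inf\,\sup\,\mathrm E\|\widehat\theta-\theta^*\|^2 .$$
The infimum is over algorithms with at most $n$ measurements. The supremum is over all models satisfying SA.1–SA.3 with $\theta^*\in\Theta$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3. TEST PERTURBATIONS AND ALGORITHMS

Both algorithms make two measurements at step $j$ and use the difference $\bar y_j=y_{2j}-y_{2j-1}$.

**The first algorithm** is algorithm (3) of [1] with the spherical perturbation of [12] and projection $\mathcal P_\Theta$ onto $\Theta$. Let $\widehat\theta_0=0$, let $\Delta_j$ be uniform on the unit sphere and generated from $\omega_{2j}$, and set
$$x_{2j-1}=\widehat\theta_{j-1},\qquad x_{2j}=\widehat\theta_{j-1}+\beta_j\Delta_j,\qquad
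\widehat\theta_j=\mathcal P_\Theta\Big(\widehat\theta_{j-1}-\frac{r}{\mu j\beta_j}\Delta_j\bar y_j\Big), \tag{1}$$
where $\beta_j^2=\min\{D_0^2,\ 4r\sigma/(\mu\sqrt{\kappa j})\}$.

**The second algorithm** is intended for $\kappa\ge r$. It maintains a distribution of candidates for $\theta^*$ and adapts the test perturbation to it. Fix $\delta\in(0,1/8]$ and put
$$R=(r+1)/\delta,\qquad \psi(u)=2+\arctan u,\qquad \tilde\theta=(1,\theta)\in\mathbb R^{r+1}.$$

Let $\pi$ be a distribution on $\mathbb R^r$ with bounded density and bounded support. Let $M$ be a positive definite matrix minimizing
$$\ln\det M+R\int\ln\big(1+\tilde\theta^{\mathrm T}M^{-1}\tilde\theta/R\big)\,\pi(d\theta). \tag{2}$$
This is a scatter matrix of Maronna's type [13]. Ties are broken lexicographically. For $\theta\in\mathbb R^r$ and $\Delta\in\mathbb R^{r+1}$ define
$$s(\theta)=\big(1+\tilde\theta^{\mathrm T}M^{-1}\tilde\theta/R\big)^{-1/2},\qquad a(\theta)=s(\theta)M^{-1/2}\tilde\theta,\qquad u=\langle\Delta,a(\theta)\rangle,$$
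$$H(\Delta)=\int\frac{aa^{\mathrm T}}{1+u^2}\,d\pi,\qquad B(\Delta)=\frac12\int\ln(1+u^2)\,d\pi,\qquad t(\Delta)=\int s\,\psi(u)\,d\pi .$$
The *test perturbation associated with $\pi$* is a random vector $\Delta$ with density proportional to $\det H(\Delta)\,e^{-8RB(\Delta)}$. The measurement point and the kernel are
$$x(\Delta)=\frac1{t(\Delta)}\int\theta\,s\,\psi(u)\,d\pi,\qquad
\mathcal K(\theta,\Delta)=\frac{a^{\mathrm T}H(\Delta)^{-1}a}{1+u^2}-8R\,u\,\psi(u). \tag{3}$$
The Appendix shows that these objects are well defined.

A *run* has three inputs: a center $\theta^0\in\Theta$, a radius $D\le D_0$, and a level $\tau\ge\sigma$. Put
$$\rho=\frac{\delta rD}{\kappa},\qquad L=r\ln\Big(1+\frac D\rho\Big),\qquad
\eta=\frac{\delta\mu D^2}{R^2(\tau^2+A^2D^4)},\qquad T=\Big\lceil\frac{L}{\eta\delta\mu D^2}\Big\rceil. \tag{4}$$
Let $\xi$ be uniform in the ball $\{\|\xi\|\le\rho\}$. Let $p_0$ be the uniform density on the ball of radius $D+\rho$ about $\theta^0$. For $j=1,\dots,T$:

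1. Let $\pi_j$ be the convolution of $p_{j-1}$ with the law of $\xi$. Form the corresponding $s_j$ and $\mathcal K_j$.
2. Measure at $x_{2j-1}=\theta^0$. Generate from $\omega_{2j}$ the perturbation $\Delta_j$ associated with $\pi_j$, and measure at $x_{2j}=x(\Delta_j)$.
3. Define the probability density $p_j$ by
$$p_j\propto p_{j-1}\,(1+U_j+U_j^2),\qquad
U_j(\vartheta)=\eta\,\mathrm E_\xi\Big\{\bar y_j\mathcal K_j(\vartheta+\xi,\Delta_j)+2\mu D^2\big(1-s_j(\vartheta+\xi)\big)\Big\}. \tag{5}$$

The output of the run is $T^{-1}\sum_jx_{2j}$.

The product $\bar y_j\mathcal K_j(\theta,\Delta_j)$ estimates a positively weighted mean of $\langle\nabla f(x),x-\theta\rangle$. These means average to zero over $\pi_j$, while SA.1 makes the mean for $\theta^*$ positive. The last term in (5) compensates candidates lying far from the bulk of $\pi_j$.

The complete algorithm has stages $i=J,J-1,\dots,1$ and starts with center $0$. Stage $i$ makes $i$ runs from the current center, with
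$$D=2^{i-J}D_0,\qquad \tau^2=8^i\sigma^2 .$$
It selects the first output that has more than half of the outputs within distance $D/3$, or simply the first output if none qualifies. This is the majority rule of [12]. The projection of the selected output onto $\Theta$ becomes the new center. The estimate is the last center, and $J$ is the largest number of stages that needs at most $n$ measurements.

## 4. EXACT ORDER OF THE MEAN-SQUARE ERROR

**Theorem 1.** *There are absolute constants $c,C,\delta>0$ with the following property. Let $\kappa\ge2$ and $n\ge n_0$, where $n_0$ depends only on $r,\mu,A,\sigma,D_0$.*

(a) *If SA.1–SA.3 hold and $\theta^*\in\Theta$, then algorithm (1), after $\lfloor n/2\rfloor$ steps, satisfies*
$$\mathrm E\|\widehat\theta-\theta^*\|^2\le16\,\frac\sigma\mu\sqrt{\frac{r^2\kappa}{n}} .$$

(b) *If, in addition, $\kappa\ge r$, then the second algorithm satisfies*
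$$\mathrm E\|\widehat\theta-\theta^*\|^2\le C\,\frac\sigma\mu\sqrt{\frac\Psi n}.$$

(c) *Let $r\ge4$, let $F(w,x)=f(x)$, and let the $v_n$ be independent $N(0,\sigma^2)$ variables, independent of the seeds. For every algorithm there is a function $f$ satisfying SA.1 and SA.2, with $\theta^*\in\Theta$, for which*
$$\mathrm E\|\widehat\theta-\theta^*\|^2\ge c\,\frac\sigma\mu\sqrt{\frac\Psi n}.$$

*Consequently, for $r\ge4$,*
$$c\,\frac\sigma\mu\sqrt{\frac{r^3\ln(1+\kappa/r)}{n}}\ \le\ \mathcal R_n\ \le\ C\,\frac\sigma\mu\sqrt{\frac{r^3\ln(1+\kappa/r)}{n}} . \tag{6}$$

The proof is deferred to the Appendix. Relation (6) follows from (a)–(c) because $r^2\kappa\le\Psi/\ln2$ when $\kappa\le r$.

Assertions (b) and (c) are the new ones. Assertion (a) is the standard smoothing argument, known for convex functions [7, 9], and is included to cover SA.1. Together with (c), it shows that simultaneous perturbation has the optimal order whenever $r\ge4$ and $2\le\kappa\le r$.

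The upper bounds allow arbitrary disturbances, while the lower bound uses white Gaussian noise. In the range of (6), bias and dependence of the disturbances therefore cost at most an absolute constant factor.

The number of measurements need not be fixed in advance. Apply either algorithm to consecutive blocks of lengths $2,4,8,\dots$ and report the last completed estimate. The upper bound keeps its order. The mean-square errors of the blocks are summable, so the estimates also converge to $\theta^*$ with probability 1.

Unlike [1], we require no smoothness of the individual functions $F(w,\cdot)$. On the other hand, the consistency theorem of [1] permits a growing noise level and needs no known ball. We fix both in order to pose the minimax problem.

## 5. FUNCTIONS WITH A HIDDEN VALLEY

We describe the functions used in assertion (c). Put $d=\lfloor r/4\rfloor$, $k=r-d$, and $N=10^4$, and write $x=(x',x'')\in\mathbb R^d\times\mathbb R^k$. Fix two smooth functions:

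- $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$;
- $\varphi:\mathbb R\to\mathbb R$, equal to the identity on $[-3,3]$, with $0\le\varphi'\le1$ and with $\varphi'=0$ outside $[-4,4]$.

Let $0<h\le D$. The unknown parameters are a vector $\zeta\in\mathbb R^d$ with $\|\zeta\|\le D$ and a $k\times d$ matrix $W$ with rows $W_i$. With $z=x''-Wx'$, define
$$f_{\zeta,W}(x)=C_1\mu\left[\frac{\|x'\|^2}2+\frac{(\|x''\|-ND)_+^2}2
-D^2\chi\Big(\frac{\|z\|}h\Big)\varphi\Big(\frac{\langle\zeta,x'\rangle}{D^2}\Big)
+C_2D^2\ln\Big(1+\frac{\|z\|^2}{h^2}\Big)\right]. \tag{7}$$

**Lemma 1.** *There are absolute constants $C_1,C_2$ and $\kappa_0\ge2$ such that, whenever the operator norm of $W$ is at most $N$, function (7) satisfies SA.1 with $\theta^*=(\zeta,W\zeta)$ and SA.2 with constant $\kappa_0\mu D^2/h^2$. For every $W$, we have $\nabla_\zeta f=\gamma_0x'$ and $\nabla_{W_i}f=\gamma_ix'$, where the scalars $\gamma_i$ satisfy*
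$$\gamma_0^2\le\frac{C\mu^2h^2}{h^2+\|z\|^2},\qquad \sum_{i=1}^k\gamma_i^2\le\frac{C\mu^2D^4}{h^2+\|z\|^2}. \tag{8}$$

As in [8], the vector $\zeta$ is visible only inside the valley $\|z\|\le2h$. The walls of a convex valley must rise at least linearly, which helps the experimenter find $W$. Condition SA.1 permits logarithmic walls, which give equally little information at every scale. Heuristically, each halving of the uncertainty about $W$ then costs about $r^3\sigma^2/(\mu D^2)^2$ measurements. This is the origin of the logarithm in (6).

## 6. CONCLUSIONS

For $r\ge4$, $\kappa\ge2$, and large $n$, formula (6) gives the best possible accuracy under SA.1–SA.3 up to absolute constants. Several questions remain. The lower bound is not proved for $r\le3$. The functions (7) are not convex, so (6) is not asserted for the convex subclass. Finally, only measurements are counted: the second algorithm requires multidimensional integration, and we make no claim about its running time.

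## APPENDIX

**Proof of Theorem 1(a).** Condition on everything preceding $\Delta_j$ and on $v_{2j}$, and write $\theta=\widehat\theta_{j-1}$. By SA.3 and the divergence theorem, the conditional mean of $r\Delta_j\bar y_j/\beta_j$ is $\mathrm E\nabla f(\theta+\beta_je)$, where $e$ is uniform in the unit ball. Since $\mathrm Ee=0$,
$$\begin{aligned}\langle\mathrm E\nabla f(\theta+\beta_je),\theta-\theta^*\rangle
&=\mathrm E\langle\nabla f(\theta+\beta_je),\theta+\beta_je-\theta^*\rangle-\beta_j\mathrm E\langle\nabla f(\theta+\beta_je)-\nabla f(\theta),e\rangle\\
&\ge\mu\|\theta-\theta^*\|^2-A\beta_j^2 .\end{aligned}$$
Unconditionally, $\mathrm E\bar y_j^2\le(3AD_0\beta_j+4\sigma)^2\le18A^2D_0^2\beta_j^2+32\sigma^2$. Put $V_j=\mathrm E\|\widehat\theta_j-\theta^*\|^2$ and $b=r\sigma\sqrt\kappa/\mu$. Projection does not increase the distance to $\theta^*$, so
$$V_j\le(1-2/j)V_{j-1}+16\,b\,j^{-3/2}+O(j^{-2}),$$
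uniformly over the models. Multiplying by $j(j-1)$ and summing gives $V_j\le\frac{32}3bj^{-1/2}+O(j^{-1})$. Take $j=\lfloor n/2\rfloor$ and note that $32\sqrt2/3<16$. ∎

In Lemmas 2 and 3, $\pi$ is any of the distributions $\pi_j$ of a run. Since $\rho\le D$, it is supported in the ball $\mathcal B$ of radius $3D$ about $\theta^0$.

**Lemma 2.** *The minimum in (2) is attained, and*
$$\int aa^{\mathrm T}d\pi=I,\qquad \int(1-s^2)\,d\pi=\delta. \tag{9}$$
*With $\lambda=16\sqrt r/\rho$, for every $\theta\in\mathbb R^r$,*
$$\|a\|^2\le R,\qquad \|\nabla\ln s\|\le\lambda/\sqrt R,\qquad \|\partial a/\partial\theta\|\le2\lambda. \tag{10}$$

*Proof.* Since $\pi$ has bounded density and support, $\int\ln\langle\tilde\theta,e\rangle^2d\pi$ is bounded below over unit vectors $e$. Hence, if $\lambda_1$ is the least eigenvalue of $M$, expression (2) is at least $(R-r-1)\ln(1/\lambda_1)-\mathrm{const}$. It is also at least $\ln\det M$. Its sublevel sets are therefore compact, and the minimum is attained.

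Stationarity gives $M=\int s^2\tilde\theta\tilde\theta^{\mathrm T}d\pi$, which is the first identity in (9). By definition, $\|a\|^2=R(1-s^2)$. This gives the first bound in (10) and, after taking the trace, the second identity in (9).

Every one-dimensional marginal of $\xi$, and hence of $\pi$, has density at most $\sqrt r/\rho$. For $b\ne0$ and any $b_0$, it follows that
$$\pi\big\{|b_0+\langle b,\theta\rangle|\le\rho\|b\|/(8\sqrt r)\big\}\le1/4 .$$
By (9), also $\pi\{s^2\le1/2\}\le2\delta\le1/4$. Thus
$$(b_0,b)^{\mathrm T}M(b_0,b)=\int s^2(b_0+\langle b,\theta\rangle)^2d\pi\ge\frac{\rho^2\|b\|^2}{256\,r}.$$
By duality, $\hat e=M^{-1/2}(0,e)$ has norm at most $\lambda$ for every unit $e\in\mathbb R^r$. The remaining bounds follow from
$$\partial_e\ln s=-s\langle a,\hat e\rangle/R,\qquad \partial_ea=s\hat e+a\,\partial_e\ln s .\qquad∎$$

Since $0.4\le\psi\le3.6$ and $7/8\le\int s\,d\pi\le1$, we have $1/3\le t\le3.6$. Therefore the weight
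$$\ell(\theta,\Delta)=s(\theta)\psi(u)/t(\Delta)$$
satisfies $s/10\le\ell\le12$. Also $x(\Delta)\in\mathcal B$.

**Lemma 3.** *The test perturbation is well defined. With $x=x(\Delta)$, it has the following properties.*

(i) *$\mathrm E\langle\Delta,e\rangle^4\le\|e\|^4/R^2$ for every $e$, and $\mathrm E\mathcal K(\theta,\Delta)^2\le(34R)^2$ for every $\theta$.*

(ii) *For every $g\in C^1(\mathbb R^r)$ and every $\theta$,*
$$\mathrm E\{g(x)\mathcal K(\theta,\Delta)\}=\mathrm E\{\ell(\theta,\Delta)\langle\nabla g(x),x-\theta\rangle\}. \tag{11}$$
*In particular, $\mathrm E\mathcal K(\theta,\Delta)=0$. The integral of (11) with respect to $\pi(d\theta)$ is zero.*

(iii) *There is a nonrandom $\bar x\in\mathcal B$ with $\mathrm E\|x-\bar x\|^2\le41D^2/R$.*

*Proof.* Change variables to $X=\int\psi(u)a\,d\pi$. The Jacobian matrix of this map is $H$, and
$$(1+R\|\Delta\|^2)^{-1}I\preceq H\preceq I .$$
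The map is the gradient of a finite smooth strictly convex function on $\mathbb R^{r+1}$. It is therefore a diffeomorphism onto an open convex set $Z$, the interior of the domain of the conjugate function [14, Theorem 26.5]. The set $Z$ is bounded because $\psi$ and $a$ are bounded.

In the variable $X$, the density is $q\propto e^{-8RB}$ on $Z$, which is integrable. Since $\nabla_\Delta B=H\Delta$,
$$\nabla_XB=\Delta,\qquad \nabla_X^2B=H^{-1}\succeq I. \tag{12}$$
(The function $B$ plays a role similar to that of the entropic barrier [15].)

We have $u^2\le R\|\Delta\|^2$ and $\int u^2d\pi=\|\Delta\|^2$. Concavity of the logarithm gives $B\ge(2R)^{-1}\ln(1+R\|\Delta\|^2)$, so
$$q\le\mathrm{const}\,(1+R\|\Delta\|^2)^{-4}.$$
In particular, $\Delta$ has finite fourth moments. Also $\|\Delta\|\to\infty$ as $X\to\partial Z$. Let $\phi\in C^1(Z)$ satisfy $|\phi|+\|\nabla_X\phi\|=O(1+\|\Delta\|^4)$. Then $\phi q$ vanishes on $\partial Z$ and has a bounded gradient. Integration by parts gives
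$$\mathrm E\langle e,\nabla_X\phi\rangle=8R\,\mathrm E\{\phi\,\langle\Delta,e\rangle\}. \tag{13}$$

(i) By (9) and the Cauchy–Schwarz inequality, for all $e,e_1$,
$$\langle e,e_1\rangle^2=\Big(\int\langle e,a\rangle\langle e_1,a\rangle d\pi\Big)^2\le e_1^{\mathrm T}He_1\int(1+u^2)\langle e,a\rangle^2d\pi .$$
Taking $e_1=H^{-1}e$ yields $e^{\mathrm T}H^{-1}e\le\int(1+u^2)\langle e,a\rangle^2d\pi$.

Let $m^2=\sup_{\|e\|^2\le R}\mathrm E\langle\Delta,e\rangle^4$, with $m\ge0$. By Minkowski's inequality, the $L^2$ norm of $e^{\mathrm T}H^{-1}e$ is at most $R(1+m)$ when $\|e\|^2\le R$. For such $e$, formula (13) with $\phi=\langle\Delta,e\rangle^3$ gives
$$8R\,\mathrm E\langle\Delta,e\rangle^4=3\,\mathrm E\{\langle\Delta,e\rangle^2e^{\mathrm T}H^{-1}e\}\le3Rm(1+m).$$
Hence $8m^2\le3m(1+m)$, so $m\le1$. This proves the first bound. The two terms of $\mathcal K$ then have $L^2$ norms at most $2R$ and $32R$.

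(ii) We have $M^{1/2}X=(t,tx)$ and $M^{1/2}a(\theta)=s(\theta)(1,\theta)$. So the derivative of $x$ with respect to $X$ in the direction $a(\theta)$ is $s(\theta)(\theta-x)/t$. Formula (13) with $e=a(\theta)$ and $\phi=\psi(u)g(x)$ is now exactly (11). The last assertion holds because $\int\ell(\theta,\Delta)(x-\theta)\,\pi(d\theta)=0$ for every $\Delta$, by (3).

(iii) Multiplying a Gaussian density by a log-concave function and normalizing does not increase the covariance matrix [16, Theorem 5.1]. By (12), this gives $\operatorname{Cov}X\preceq I/(8R)$. Put $\bar x=\mathrm E\{tx\}/\mathrm Et$, and let $G$ be the $r\times(r+1)$ matrix $(-\bar x,\ I)$. The vector $t(x-\bar x)=GM^{1/2}X$ is centered, so
$$\mathrm E\{t^2\|x-\bar x\|^2\}\le\frac{\operatorname{tr}GMG^{\mathrm T}}{8R}=\frac1{8R}\int s^2\|\theta-\bar x\|^2d\pi\le\frac{36D^2}{8R}.$$
It remains to use $t\ge1/3$. ∎

**Lemma 4.** *Suppose that $\kappa\ge r$, $\|\theta^0-\theta^*\|\le D$, and SA.1–SA.3 hold with the bound on $\mathrm Ev_n^2$ replaced by $\sum_{n\le2T}v_n^2\le2T\tau^2$ almost surely. Then the output of the run has mean-square error at most $C_3\delta D^2$, where the absolute constant $C_3$ does not depend on $\delta$.*

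*Proof.* All constants in this proof are independent of $\delta$. On $\mathcal B$ we have $\|x-\theta^*\|\le4D$ and $\|\nabla f(x)\|\le4AD$. Let $\mathrm E_j$ denote expectation conditional on everything preceding $\Delta_j$ and on $v_{2j}$. Write
$$\bar y_j=[f(x_{2j})-f(\theta^0)]+[F(w_{2j},x_{2j})-f(x_{2j})]+\nu_j .$$
The variable $\nu_j$ is fixed under this conditioning, and $\sum_j\mathrm E\nu_j^2\le CT\tau^2$. By SA.3 and Lemma 3, for every $\vartheta$,
$$\mathrm E_jU_j(\vartheta)^2\le C\eta^2R^2(A^2D^4+\sigma^2+\nu_j^2),\qquad \mathrm E_jU_j(\vartheta)=\eta\,\mathrm E_\xi g_j(\vartheta+\xi), \tag{14}$$
where, with $x=x_{2j}$,
$$g_j(\theta)=\mathrm E_j\{\ell(\theta,\Delta_j)\langle\nabla f(x),x-\theta\rangle\}+2\mu D^2(1-s_j(\theta)).$$
By Lemma 3(ii) and (9),
$$\mathrm E_j\int U_j\,p_{j-1}\,d\vartheta=\eta\int g_j\,d\pi_j\le2\eta\delta\mu D^2. \tag{15}$$

Let $Q$ be the uniform distribution on the ball of radius $\rho$ about $\theta^*$. We next bound $\mathrm E_j\int U_j\,dQ$ from below. Put $V(\theta)=\mathrm E_j\{\ell(\theta,\Delta_j)\nabla f(x)\}$. Using SA.1, $\ell\ge s/10$, and $\|x-\theta^*\|^2/10\le2D^2$, we get
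$$g_j(\theta)\ge\frac\mu{10}\mathrm E_j\|x-\theta^*\|^2-\langle V(\theta),\theta-\theta^*\rangle. \tag{16}$$

To control the last term, compute
$$\operatorname{div}V=\mathrm E_j\Big\{\ell\,\langle\nabla\ln s,\nabla f(x)\rangle+\frac{s\,\psi'(u)}t\Big\langle\Delta_j,\frac{\partial a}{\partial\theta}\nabla f(x)\Big\rangle\Big\}.$$
In the second term split $\nabla f(x)$ into $\nabla f(\bar x)$ and a remainder of norm at most $A\|x-\bar x\|$. Lemma 3(i) gives $\mathrm E_j\langle\Delta_j,e\rangle^2\le\|e\|^2/R$ and $\mathrm E_j\|\Delta_j\|^2\le1$. Together with (10) and Lemma 3(iii), this yields
$$|\operatorname{div}V|\le C\lambda AD/\sqrt R\le CAD/\rho .$$

For any $C^1$ vector field $Y$, integration by parts in the ball gives
$$\mathrm E\langle Y(\xi),\xi\rangle=\tfrac12\mathrm E\{(\rho^2-\|\xi\|^2)\operatorname{div}Y(\xi)\},\qquad \tfrac12\mathrm E(\rho^2-\|\xi\|^2)=\frac{\rho^2}{r+2}.$$
Substitute $\theta=\theta^*+\xi+\xi'$ in (16), where $\xi'$ is an independent copy of $\xi$, and apply this identity to each copy. The mean of the last term of (16) is at most $C\rho AD/r=C\delta\mu D^2$ in absolute value. Hence
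$$\mathrm E_j\int U_j\,dQ\ge\eta\Big(\frac\mu{10}\mathrm E_j\|x_{2j}-\theta^*\|^2-C\delta\mu D^2\Big). \tag{17}$$

Let $L_j\ge0$ be the relative entropy of $Q$ with respect to $p_j$. Then $L_0=L$. For all real $U$ we have $\ln(1+U+U^2)\ge U-U^2$: for $U\le1$ use $e^U\le1+U+U^2$, and for $U>1$ the right side is negative. Thus (5) gives
$$L_j-L_{j-1}\le\int(U_j^2-U_j)\,dQ+\int(U_j+U_j^2)\,p_{j-1}\,d\vartheta .$$
Sum over $j$ and take expectations. By (14), (15), (17), and then (4),
$$\frac{\eta\mu}{10}\sum_{j=1}^T\mathrm E\|x_{2j}-\theta^*\|^2\le L+C\eta T\delta\mu D^2+C\eta^2TR^2(\tau^2+A^2D^4)\le C\eta T\delta\mu D^2 .$$
The lemma follows by convexity of the squared norm. ∎

**Proof of Theorem 1(b).** Fix $\delta\le1/8$ so that $36C_3\delta\le2^{-16}$. Put $\varepsilon=2^{-J}D_0$, so that stage $i$ has radius $D=2^i\varepsilon$.

Call a run of stage $i$ *noisy* if the sum of $v_n^2$ over the run exceeds $2T\tau^2$. By Markov's inequality this has probability at most $8^{-i}$. A second application shows that at least $i/4$ runs are noisy with probability at most $4\cdot8^{-i}$.

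Call a run *faulty* if its center is within $D$ of $\theta^*$, it is not noisy, and its output is farther than $D/6$ from $\theta^*$. Compare it with the run that uses the same $\omega_n,w_n$, but in which $v_n$ is replaced by zero from the first instant when the accumulated sum of squares would exceed $2T\tau^2$. The two runs coincide unless the original is noisy. When the center is within $D$ of $\theta^*$, Lemma 4 applies to the modified run conditionally on the past. So each run is faulty with conditional probability at most $36C_3\delta\le2^{-16}$. A union bound over sets of runs shows that at least $i/4$ runs are faulty with probability at most $2^i2^{-4i}=8^{-i}$.

Suppose that the center is within $D$ of $\theta^*$ and neither of these two events occurs. Then more than half of the outputs are within $D/6$ of $\theta^*$. Each of them qualifies for selection, and every qualifying output is within $D/3$ of one of them. So the new center is within $D/2$ of $\theta^*$.

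Thus stage $i$ is the first to miss this accuracy with probability at most $5\cdot8^{-i}$. Each stage moves the center by at most three times its radius, so in that case the final error is at most $7\cdot2^i\varepsilon$. Therefore
$$\mathrm E\|\widehat\theta-\theta^*\|^2\le\varepsilon^2\Big(1+245\sum_{i\ge1}2^{-i}\Big)=246\,\varepsilon^2 .$$

Since $\delta$ is now an absolute constant, $LR^2\le C\Psi$. By (4), the number of measurements in $J$ stages is at most
$$C\Psi\sum_{i=1}^Ji\Big(\frac{2^{-i}\sigma^2}{\mu^2\varepsilon^4}+\kappa^2\Big)\le C\Psi\Big(\frac{16^J\sigma^2}{\mu^2D_0^4}+\kappa^2J^2\Big).$$
As $n\to\infty$, also $J\to\infty$, and the first term dominates. Since $J+1$ stages need more than $n$ measurements, $n\le C\Psi\sigma^2/(\mu^2\varepsilon^4)$ for $n\ge n_0$. This proves (b). ∎

**Proof of Lemma 1.** In the direction $x-\theta^*$, the derivative of $x'$ is $x'-\zeta$ and the derivative of $z$ is $z$. Since $\|W\zeta\|\le ND$, the derivative of the bracket in (7) in this direction is at least
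$$\|x'-\zeta\|^2+(1-\chi\varphi')\langle\zeta,x'-\zeta\rangle+(\|x''\|-ND)_+^2-D^2\frac{\|z\|}h\chi'\varphi+\frac{2C_2D^2\|z\|^2}{h^2+\|z\|^2}.$$

Let $\|z\|\le h$. Then $\chi=1$ and $\chi'=0$. Either $\varphi'=1$, or $|\langle\zeta,x'\rangle|>3D^2$ and hence $\|x'-\zeta\|\ge2D$. In both cases the first two terms sum to at least $\|x'-\zeta\|^2/2$.

Let $\|z\|>h$. The first two terms sum to at least $(\|x'-\zeta\|^2-D^2)/2$, and the fourth is at least $-CD^2$. For large $C_2$ the last term absorbs these losses.

Since $h\le D$, the derivative is in all cases at least
$$\tfrac12\|x'-\zeta\|^2+(\|x''\|-ND)_+^2+\tfrac12\min\{\|z\|,D\}^2 .$$
If $\|z\|\le D$, use $\|x''-W\zeta\|\le\|z\|+N\|x'-\zeta\|$. Otherwise use $\|x''-W\zeta\|\le(\|x''\|-ND)_++2ND$. Either way the displayed expression is at least $c\|x-\theta^*\|^2$, so SA.1 holds with $C_1=1/c$.

The first two terms in the bracket in (7) have 1-Lipschitz gradients. The other two have Hessians of norm at most $CD^2/h^2$ in the variables $(x',z)$. The map $x\mapsto(x',z)$ has norm at most $N+1$. This gives SA.2.

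The parameters enter (7) only through $\langle\zeta,x'\rangle$ and $Wx'$. We have $\gamma_0=-C_1\mu\chi\varphi'$, which vanishes for $\|z\|\ge2h$. The vector $(\gamma_1,\dots,\gamma_k)$ is $-C_1\mu$ times the $z$-gradient of the last two terms in the bracket. That gradient has norm at most $CD^2(h^2+\|z\|^2)^{-1/2}$, which proves (8). ∎

**Proof of Theorem 1(c).** First let $\kappa\ge\kappa_0$. Use the functions (7) with $h^2=\kappa_0D^2/\kappa$; the radius $D$ is chosen below. For $r\ge4$ we have $d\ge r/8$ and $k-2\ge r/4$.

*The prior.* Let $W$ have independent $N(0,1/r)$ entries. Independently, let the coordinates of $\zeta$ be independent with density $l^{-1}\cos^2(\pi\zeta_i/(2l))$ on $[-l,l]$, where $l=D/\sqrt d$. The joint prior density $q_0$ satisfies
$$\mathrm E\|\nabla_\zeta\ln q_0\|^2=\pi^2d^2/D^2. \tag{18}$$
Let $\mathcal F_j$ be generated by all the seeds and $y_1,\dots,y_j$. The posterior density is $q_j\propto q_0\mathcal L_j$, where
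$$\mathcal L_j=\exp\Big\{-\frac1{2\sigma^2}\sum_{i\le j}\big(y_i-f_{\zeta,W}(x_i)\big)^2\Big\}.$$
It vanishes on the boundary of the cube in $\zeta$ and has Gaussian decay in $W$. So the integrations by parts below have no boundary terms.

*The information matrix.* Put $\Lambda=2^{16}+\kappa/r$ and $\alpha=rD^2\Lambda$. Let $\Gamma_j$ be the $d\times(k+1)$ matrix with columns
$$\sqrt\alpha\,\nabla_\zeta\ln\mathcal L_j,\quad\nabla_{W_1}\ln q_j,\ \dots,\ \nabla_{W_k}\ln q_j,$$
evaluated at the true parameters. Define
$$S_j=r^2I+\mathrm E\{\Gamma_j\Gamma_j^{\mathrm T}\mid\mathcal F_j\}.$$
These conditional moments are finite, because $x_1,\dots,x_j$ are fixed by the conditioning and the $\gamma_i$ are bounded. We have $S_0=(r^2+kr)I\preceq2r^2I$, and
$$\Gamma_j=\Gamma_{j-1}+\sigma^{-2}v_j\,x_j'\,(\sqrt\alpha\gamma_0,\gamma_1,\dots,\gamma_k).$$
The variable $v_j$ is centered and independent of the parameters and $\mathcal F_{j-1}$. Using (8) and $r\Lambda/\kappa\ge1$, we obtain
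$$\mathrm E\{S_j\mid\mathcal F_{j-1}\}\preceq S_{j-1}+Y\,m_j\,x_j'x_j'^{\mathrm T}, \tag{19}$$
where $C_4$ is an absolute constant, $z_j=x_j''-Wx_j'$, and
$$Y=\frac{C_4\mu^2D^4r\Lambda}{\sigma^2\kappa},\qquad m_j=\mathrm E\Big\{\frac1{h^2+\|z_j\|^2}\,\Big|\,\mathcal F_{j-1}\Big\}.$$

*A Hardy inequality for the posterior.* We claim that
$$m_j\;x_j'^{\mathrm T}S_{j-1}^{-1}x_j'\le(k-2)^{-2}. \tag{20}$$
This is the counterpart of the anticoncentration inequality of [8]. Assume $x_j'\ne0$ and put $e=S_{j-1}^{-1}x_j'/(x_j'^{\mathrm T}S_{j-1}^{-1}x_j')$, so that $\langle e,x_j'\rangle=1$. The field $\phi(z)=z/(h^2+\|z\|^2)$ on $\mathbb R^k$ satisfies
$$\operatorname{div}\phi\ge\frac{k-2}{h^2+\|z\|^2},\qquad\|\phi\|^2\le\frac1{h^2+\|z\|^2}.$$
Integrate by parts in each row $W_i$ along $e$. With expectations conditional on $\mathcal F_{j-1}$,
$$(k-2)m_j\le\mathrm E\operatorname{div}\phi(z_j)=\sum_{i=1}^k\mathrm E\{\phi_i(z_j)\langle e,\nabla_{W_i}\ln q_{j-1}\rangle\}\le\sqrt{m_j\,e^{\mathrm T}S_{j-1}e}.$$
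Since $e^{\mathrm T}S_{j-1}e=1/(x_j'^{\mathrm T}S_{j-1}^{-1}x_j')$, this proves (20).

*Growth of the determinant.* By concavity of $\ln\det$, (19), and (20),
$$\mathrm E\{\ln\det S_j\mid\mathcal F_{j-1}\}\le\ln\det S_{j-1}+\ln\big(1+Y(k-2)^{-2}\big)\le\ln\det S_{j-1}+16Y/r^2 .$$
Choose $D$ so that $16nY/r^2=(d/16)\ln\Lambda$. Since $\Lambda\ge2^{16}$,
$$\mathrm E\ln\det(S_n/r^2)\le d\ln2+\frac d{16}\ln\Lambda\le\frac d8\ln\Lambda. \tag{21}$$
Considering separately $\kappa/r\le2^{16}$ and $\kappa/r>2^{16}$, we also get
$$D^4=\frac{\sigma^2r^2d}{256\,C_4\mu^2n}\cdot\frac{(\kappa/r)\ln\Lambda}{\Lambda}\ge\frac{c\,\sigma^2\Psi}{\mu^2n}. \tag{22}$$

*The estimation error.* All eigenvalues of $S_n/r^2$ are at least 1. By (21), with probability at least $3/4$, at most $d/2$ of them exceed $\Lambda$. By (18), with probability at least $3/4$,
$$\mathrm E\{\|\nabla_\zeta\ln q_0\|^2\mid\mathcal F_n\}\le4\pi^2d^2/D^2 .$$
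Work on the intersection of these events, which has probability at least $1/2$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $S_n$ with eigenvalues at most $r^2\Lambda$. Then $\operatorname{tr}P\ge d/2$ and
$$\mathrm E\{\|P\nabla_\zeta\ln q_n\|^2\mid\mathcal F_n\}\le\frac{2dr^2\Lambda}\alpha+\frac{8\pi^2d^2}{D^2}\le\frac{100\,d^2}{D^2}.$$

Let $\widehat\zeta$ be the projection of the first $d$ coordinates of $\widehat\theta$ onto the ball $\{\|\zeta\|\le D\}$. As in the proof of the van Trees inequality [17], integration by parts in $\zeta$ gives
$$\mathrm E\{\langle\widehat\zeta-\zeta,P\nabla_\zeta\ln q_n\rangle\mid\mathcal F_n\}=\operatorname{tr}P. \tag{23}$$
By the Cauchy–Schwarz inequality, the conditional mean-square error is at least $D^2/400$ on our event. Hence $\mathrm E\|\widehat\zeta-\zeta\|^2\ge D^2/800$.

A $k\times d$ matrix of independent standard normal entries has expected operator norm at most $\sqrt k+\sqrt d$ [18, Theorem II.13]. Thus $\mathrm P\{\|W\|>N\}\le\sqrt2/N$. Since $\|\widehat\zeta-\zeta\|\le2D$,
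$$\mathrm E\{\|\widehat\zeta-\zeta\|^2;\ \|W\|\le N\}\ge\frac{D^2}{800}-\frac{4\sqrt2D^2}{10^4}\ge\frac{D^2}{1600}.$$
So some pair $(\zeta,W)$ with $\|W\|\le N$ gives $\mathrm E\|\widehat\theta-\theta^*\|^2\ge D^2/1600$. By Lemma 1, the corresponding function satisfies SA.1 and SA.2. Since $D\to0$ as $n\to\infty$, we have $\|\theta^*\|\le(N+1)D\le D_0$ for $n\ge n_0$. Now (22) proves (c) for $\kappa\ge\kappa_0$.

*The case $2\le\kappa<\kappa_0$.* Here $\Psi\le\kappa_0r^2$, and the known order $r/\sqrt n$ [5, 6] suffices. We give a short proof. For $\zeta\in\mathbb R^r$ with $\|\zeta\|\le D$, put
$$f_\zeta(x)=\frac{3\mu}2\Big[\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|}{C_5D}\Big)\langle\zeta,x\rangle\Big].$$
For a large absolute constant $C_5$, the Hessian of the subtracted term has norm at most $1/3$. Then $\mu I\preceq\nabla^2f_\zeta\preceq2\mu I$, the minimum point is $\zeta$, and $\|\nabla_\zeta f_\zeta\|\le C\mu D$.

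Take the cosine prior above with $d$ replaced by $r$. The increments of the score are orthogonal, so
$$\mathrm E\|\nabla_\zeta\ln q_n\|^2\le\frac{\pi^2r^2}{D^2}+\frac{Cn\mu^2D^2}{\sigma^2}.$$
Choose $D^2=r\sigma/(\mu\sqrt n)$, which is at most $D_0^2$ for $n\ge n_0$. Identity (23) with $P=I$ and the Cauchy–Schwarz inequality give
$$\mathrm E\|\widehat\zeta-\zeta\|^2\ge cD^2\ge c\,\frac\sigma\mu\sqrt{\frac\Psi n}.$$
Hence the same bound holds for some fixed $\zeta$. Theorem 1 is proved. ∎
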